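# Tangency Points and Tunneling Estimates for Grushin-Like Operators on 2D-Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a singular circle of step $k$ along which the variables separate, a sub-Laplacian has modes of size $\exp(-c\lambda^{k/2})$ away from the circle, and these modes obstruct null-controllability. We show that one nondegenerate tangency between the circle and the distribution destroys them. More generally, if the singular set of a closed almost-Riemannian surface contains no closed curve transverse to the distribution, then eigenfunctions satisfy the Riemannian lower bound $\exp(-C\sqrt\lambda)$ on an open set $\omega$, whatever the step. For smooth coefficients, we assume that $\omega$ meets every component of the regular part. For analytic coefficients, $\omega$ is any nonempty open set, and we also treat surfaces that contain such curves. Under the same conditions on $\omega$, on generic surfaces with a tangency point on each singular circle, we prove approximate null-controllability of the heat equation at polynomial cost, and null-controllability of $\partial_t+(-\Delta)^s$ for every $s>1$.

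## 1 Introduction

On a closed Riemannian manifold, a normalized eigenfunction with eigenvalue $\lambda$ has norm at least $ce^{-C\sqrt\lambda}$ on a given nonempty open set [9], and the heat equation is null-controllable from that set in any time [12]. Both facts fail for the Grushin operator [4]. Vanlaere [16] carried this obstruction over to almost-Riemannian surfaces whose singular set is a curve transverse to the distribution.

Transversality is a real restriction, since tangency points persist under perturbations. The step is higher at these points, so one might expect an even stronger concentration. We ask what becomes of the concentrated modes when the singular curve is bent, inside a small disc, until it has tangency points. The answer is that they disappear, even though the variables still separate along the rest of the curve.

### 1.1 The sub-Riemannian setting

We assume the following throughout.

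**A0** $\mathcal M$ is a closed connected surface, with a smooth bracket-generating almost-Riemannian structure and a smooth positive density $\mu$.

Every point has an *adapted chart*, in which an orthonormal frame is
$$X=\partial_x,\qquad Y=w(x,y)\partial_y$$
(see [2, Lemma 1]). The singular set $\mathcal Z$ is given by $w=0$. The step at a point is the least $k$ such that $\partial_x^{k-1}w\neq0$ there. Hence $\mathcal Z$ meets each compact segment $\{y=\mathrm{const}\}$ in a finite set, and has measure zero.

Let $P=-\Delta=-\operatorname{div}_\mu\nabla$, and let $E_\Lambda$ be the span of its eigenfunctions with eigenvalue at most $\Lambda$. We write $\|\cdot\|$ for the $L^2$ norm, and $\|\cdot\|_K$ for the $L^2(K)$ norm. We use two estimates of Rothschild and Stein [15]. For smooth horizontal fields $X_1,\dots,X_j$,
$$\|X_1\cdots X_ju\|\le C\Lambda^{j/2}\|u\|,\qquad u\in E_\Lambda,\ \Lambda\ge1. \tag{1}$$
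In particular, each $C^j$ norm is polynomially bounded on $E_\Lambda$. For $u$ supported near a point of step at most $k$,
$$\|u\|_{H^{1/k}}^2\le C\big(\langle Pu,u\rangle+\|u\|^2\big). \tag{2}$$

**Definition 1.1.** A continuous curve $c$ in $\mathcal Z$ is *transverse* if, near each time, $y\circ c$ is strictly monotone in an adapted chart. A *closed transversal* is a transverse curve $c:\mathbb S^1\to\mathcal Z$.

The choice of the chart is irrelevant (Lemma 4.1). For a nonempty open set $\omega$, we put $\kappa(\omega)=1$ if $\omega$ meets every closed transversal, and in particular if there is none. Otherwise we put
$$\kappa(\omega)=\max_{c}\ \min_{p\in c}\ \operatorname{step}(p),$$
where $c$ runs over the closed transversals disjoint from $\omega$.

We work under one of the following two assumptions.

**A1-smooth** $\omega$ meets every connected component of $\mathcal M\setminus\mathcal Z$.

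**A1-an** $\mathcal M$, the structure and $\mu$ are real-analytic.

For the heat equation we also need the next one.

**A2** Each point of $\mathcal Z$ is the origin of an adapted chart in which either $w=xe^{\phi(x,y)}$ (a Grushin point), or $w=(y-\sigma(x))e^{\phi(x,y)}$ with $\sigma(0)=\sigma'(0)=0<\sigma''(0)$ (a tangency point). Moreover, every component of $\mathcal Z$ contains a tangency point.

The first sentence of A2 holds for generic structures [2, Theorem 1], and makes $\mathcal Z$ a finite union of circles. At a tangency point the step is three, and $y|_{\mathcal Z}$ has a strict local extremum. So there is no closed transversal under A2.

### 1.2 The control problem and main results

Our first result is a tunneling estimate.

**Theorem 1.2.** *Let $\omega$ be a nonempty open set. Assume either*

*(i) A1-smooth and $\kappa(\omega)=1$, or*

*(ii) A1-an.*

*Then there exists $C>0$ such that, for all $\lambda\ge1$ and $u\in D(P)$,*
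$$\|u\|\le Ce^{C\lambda^{\kappa(\omega)/2}}\big(\|(P-\lambda)u\|+\|u\|_\omega\big). \tag{3}$$
*In particular, if $\mathcal Z$ contains no closed transversal, then $\|\varphi\|\le Ce^{C\sqrt\lambda}\|\varphi\|_\omega$ whenever $P\varphi=\lambda\varphi$.*

Next we consider, for $s\ge1$, the system
$$\partial_t\mathsf f+P^s\mathsf f=\mathbf 1_\omega\mathsf u\quad\text{in }(0,T)\times\mathcal M,\qquad \mathsf f(0)=\mathsf f_0\in L^2(\mathcal M). \tag{4}$$
It is null-controllable in time $T$ if every $\mathsf f_0$ admits an $L^2$ control $\mathsf u$ for which $\mathsf f(T)=0$.

**Theorem 1.3.** *Let $\omega$ be a nonempty open set. Assume A2, and either A1-smooth or A1-an.*

*(i) For every $T>0$ there exist $C>0$ and $\vartheta\in(0,1)$ such that*
$$\|e^{-TP}u\|\le C\|e^{-tP}u\|_{L^2((0,T)\times\omega)}^{\vartheta}\|u\|^{1-\vartheta},\qquad u\in L^2(\mathcal M). \tag{5}$$
*Hence, for $s=1$ and $\varepsilon\in(0,1)$, one can achieve $\|\mathsf f(T)\|\le\varepsilon\|\mathsf f_0\|$ with a control of norm at most $C\varepsilon^{-(1-\vartheta)/\vartheta}\|\mathsf f_0\|$.*

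*(ii) There exists $C>0$ such that $\|u\|\le e^{C\Lambda\log\Lambda}\|u\|_\omega$ for all $\Lambda\ge2$ and $u\in E_\Lambda$. Hence (4) is null-controllable in every time $T>0$, for every $s>1$.*

In both theorems, $\omega$ may lie at positive distance from $\mathcal Z$. Inequality (5) is false for such $\omega$ on the closed step-three surfaces of [16], and the range $s>1$ cannot be enlarged in general (Section 6).

### 1.3 State of the art

Beauchard, Cannarsa and Guglielmi [4] used concentrated eigenfunctions to obstruct null-controllability for $\partial_x^2+|x|^{2\gamma}\partial_y^2$, $\gamma\ge1$. Vanlaere [16] did so on surfaces where $Y=q(x)r(y)\partial_y$ and $\mu=h(x)dxdy$ near $\mathcal Z$, with $q$ vanishing to order $\gamma$. Boulard, Hayat and Trélat [5] replaced separation of variables by analyticity, found the minimal time for thin collars, and constructed exponentially accurate quasimodes on Grushin circles. Their circles have no tangency points, and their positive result requires $\omega$ to contain all other singular points.

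The general results closest to ours are those of Laurent and Léautaud [11]. For analytic structures of maximal step $k$, they proved the tunneling estimate with cost $e^{C\lambda^{k/2}}$, and showed that it is optimal on Grushin models. For $k=2$, they obtained approximate null-controllability at polynomial cost in large time. On almost-Riemannian surfaces, Theorem 1.2 replaces $k$ by $\kappa(\omega)\le k$. Under A2, it improves $\lambda^{3/2}$ to $\lambda^{1/2}$. Concentration on $\mathcal Z$ in the weaker sense of Weyl measures is studied in [8].

Propagation along a straight singular line, observed from a strip that crosses it, was analyzed by Burq and Sun [6], Letrouit and Sun [13], and Arnaiz and Sun [3]. We borrow from these works the use of dilations as multipliers. The multiplier of Section 3 is of the kind used to prove Kato's local smoothing effect. Section 5 uses the methods of Lebeau and Robbiano [12], John [10], and Burq and Zworski [7].

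### 1.4 Structure of the paper

Section 2 outlines the argument and states two polynomial estimates. Section 3 contains the analysis on rectangles, from which these estimates are deduced in Section 4. Theorems 1.2 and 1.3 are proved in Section 5. Section 6 gives examples and open problems.

## 2 Sketch of proofs

The following picture serves only as a guide. Along the flow of $\xi^2+w^2\eta^2$, the sign of $\eta$ is conserved and $\dot y=2w^2\eta$. So $y$ is monotone, and a trajectory that follows $\mathcal Z$ cannot turn back at an extremum of $y|_{\mathcal Z}$. It has to leave into the regular part.

We turn this into an estimate by commuting $P$ with $b(y)\operatorname{sgn}(D_y)$. This shows that a quasimode which is negligible near three suitable sides of a rectangle is negligible inside it. A topological argument then gives the next result.

**Theorem 2.1.** *Let $\Omega\supset\mathcal M\setminus\mathcal Z$ be an open set that meets every closed transversal. There exist a compact set $K\subset\Omega$ and $C,N_0>0$ such that*
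$$\|u\|\le C\lambda^{N_0}\big(\|(P-\lambda)u\|+\|u\|_K\big),\qquad \lambda\ge1,\ u\in D(P).$$

For the heat equation we need precise exponents. We obtain them by letting $b$ behave like $\operatorname{sgn}(y)|y|^{1/2}$ at a tangency point.

**Theorem 2.2.** *Assume A2. There exist a compact set $K\subset\mathcal M\setminus\mathcal Z$ and $C>0$ such that*
$$\|u\|\le C\|(P-\lambda)u\|+C\langle\lambda\rangle^{1/4}\|u\|_K,\qquad \lambda\in\mathbb R,\ u\in D(P).$$

It then remains to propagate smallness from $\omega$ to $K$.

## 3 Estimates on rectangles

A *rectangle* is a compact set $R=I\times J$ in an adapted chart. Write $\mu=\rho\,dxdy$ and identify $u$ with $\rho^{1/2}u$. Then
$$P=D_x^2+Q,\qquad Q=D_yw^2D_y+V,\qquad D=-i\partial,$$
with $V$ real and smooth. We extend $w$ and $V$ from a neighborhood of $R$ to elements of $C_c^\infty(\mathbb R^2)$, and set $|v|_k=\|\langle D_y\rangle^kv\|_{L^2(\mathbb R^2)}$.

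Let $S^k$ denote the class $S^k_{1,3/4}$ in $(y,\eta)$, with bounds uniform in the parameter $x$. Let $\operatorname{Op}$ be the Weyl quantization in $y$, and $\Psi^k=\operatorname{Op}S^k$. All cutoffs are real.

### 3.1 The flux estimate

Let $U$ be a neighborhood of the two vertical sides and one horizontal side of $R$. Fix $a\in C_c^\infty(\mathring I)$ with $\operatorname{supp}a'\times J\subset U$. For $u$ smooth, $\lambda\ge1$ and $f=(P-\lambda)u$, put
$$\mathcal E_j=\|f\|\|u\|+\|u\|_U\|u\|_{H^1(U)}+\lambda^{-1}\big(\|f\|^2+\|u\|^2_{H^1(U)}\big)+\lambda^{-j}\|u\|^2 .$$

**Lemma 3.1.** *Let $j\ge1$, $\theta\in C_c^\infty(\mathring J)$ and $v=a(x)\theta(y)u$. With constants independent of $u$ and $\lambda$:*

*(i) $|v|_{-2j}^2\le C\mathcal E_j$.*

*(ii) If $g\in S^0$ is independent of $x$, and $\theta=1$ near the closure of the $y$-projection of $\operatorname{supp}g$, then $|\langle[Q,\operatorname{Op}(g)]v,v\rangle|\le C\mathcal E_j$.*

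*(iii) $|wv|_{1/2}^2\le C\mathcal E_j$.*

*Proof.* (i) Take $\tilde\theta\in C_c^\infty(\mathring J)$ equal to $1$ near $\operatorname{supp}\theta$. Then
$$(D_x^2-\lambda)v=a\theta f+\theta[D_x^2,a]u-\theta Q(a\tilde\theta u).$$
Since $v$ has compact support in $x$, Duhamel's formula gives
$$|v|_{-2j}\le C\lambda^{-1/2}\big(\|f\|+\|u\|_{H^1(U)}+|a\tilde\theta u|_{-2j+2}\big).$$
We conclude by iterating $j$ times.

(ii) Let $G=\theta\operatorname{Op}(g)\theta$. This operator is bounded on $L^2$, so $|\langle[P,a^2G]u,u\rangle|\le C\|f\|\|u\|$. Moreover,
$$[P,a^2G]=[D_x^2,a^2]G+a^2[Q,G].$$
The first term contributes $O(\|u\|_U\|u\|_{H^1(U)})$, because $G$ acts along vertical segments and commutes with $\partial_x$. By the support assumption, $[Q,G]-\theta[Q,\operatorname{Op}(g)]\theta$ has a smooth kernel with compact support in $\mathring J\times\mathring J$. It contributes $O(\mathcal E_j)$ by (i).

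(iii) Choose $\theta_0\in C_c^\infty(\mathring J)$ with $I\times\operatorname{supp}\theta_0\subset U$ and $\int\theta_0^2=\int\theta^2$. Define $b\in C_c^\infty(\mathring J)$ by $b'=\theta^2-\theta_0^2$. Then
$$i[Q,b]=2w\theta\,D_y\,w\theta-2w\theta_0\,D_y\,w\theta_0 .$$
Let $m(\eta)$ be real, smooth and equal to $\operatorname{sgn}\eta$ for $|\eta|\ge1$. As $m'$ has compact support, $m(D_y)$ commutes modulo $\Psi^{-\infty}$ with the multiplication operators involved. Hence, modulo $\Psi^{-\infty}$,
$$i[Q,\operatorname{Op}(bm)]=2w\theta\,D_ym(D_y)\,w\theta-2w\theta_0\,D_ym(D_y)\,w\theta_0 .$$
Apply (ii) with a larger cutoff, and bound the remainder by (i). The term with $\theta_0$ is $O(\|u\|_U\|u\|_{H^1(U)})$. Since $\eta m(\eta)\ge\frac12\langle\eta\rangle-C\langle\eta\rangle^{-4j}$, another use of (i) gives the claim. ∎

### 3.2 A refinement at tangency points

Consider a chart at a tangency point as in A2. Choose $R$ centered at the origin, so small that $w_{xx}$ and $\sigma''$ do not vanish on it, and so flat that its vertical sides miss $\mathcal Z$. Its bottom side also misses $\mathcal Z$. We may therefore take $U\Subset\mathcal M\setminus\mathcal Z$, and $a=1$ near $\mathcal Z\cap R$.

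**Lemma 3.2.** *Along a sequence $\lambda\to\infty$, let $u\in E_{2\lambda}$ satisfy $\|u\|=1$ and $\mathcal E_1\to0$. Then $Yu=o(\lambda^{1/2})$ in $L^2$ on a fixed neighborhood of the origin.*

*Proof.* Take $\chi,\theta\in C_c^\infty(\mathring J)$ with $\chi=1$ near $0$ and $\theta=1$ near $\operatorname{supp}\chi$. Put $v=a\theta u$ and $z=wv$. By Lemma 3.1 and interpolation,
$$|z|_{1/2}\to0,\qquad |v|_{-\varepsilon}\to0\quad\text{for every }\varepsilon>0. \tag{6}$$
For $r\in S^k$, the Weyl calculus gives
$$\operatorname{Op}(wr)\in\operatorname{Op}(r)w+\Psi^{k-1},\qquad \operatorname{Op}(w^2r)\in w\operatorname{Op}(r)w+\Psi^{k-2}. \tag{7}$$
So $\langle\operatorname{Op}(r)v,v\rangle\to0$ for every $r$ in $\mathcal N:=w^2S^1+wS^{1/2}+S^{-1/2}$.

*Step 1: a weighted flux.* Let $\Gamma$ be smooth and odd, with $\Gamma'>0$ and $\Gamma(t)=\sqrt t$ for $t\ge1$. With $\delta=\langle\eta\rangle^{-3/4}$, set
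$$g=\chi^2m\,\delta^{1/2}\Gamma(y/\delta),\qquad \varrho=\frac{\langle\eta\rangle\delta^{1/2}}{\Gamma'(y/\delta)},\qquad \beta=\chi\langle\eta\rangle\varrho^{-1/2}.$$
Then $\varrho\asymp\langle\eta\rangle(|y|+\delta)^{1/2}$ and $|\partial_y^k\partial_\eta^l\varrho|\le C\varrho\,\delta^{-k}\langle\eta\rangle^{-l}$. We also have
$$g\in S^0,\qquad g_y\in S^{3/8},\qquad \beta\in S^{11/16},\qquad \eta g_y\in\beta^2+S^1 .$$
For $|\eta|\ge1$, the derivative $g_\eta$ vanishes unless $|y|\le\delta$, and there $\varrho\asymp\langle\eta\rangle^{5/8}$. Hence $g_\eta\in S^{-11/8}$, and $w_y\eta^2g_\eta=\beta e$ with $e\in S^{-1/16}$.

The symbol of $Q$ is $w^2\eta^2$ plus a function of $(x,y)$. That function contributes an element of $S^{-11/8}$ to the symbol of $i[Q,\operatorname{Op}(g)]$. After the Poisson bracket, the other terms are multiples of
$$\partial_y^k\partial_\eta^l(w^2\eta^2)\,\partial_\eta^k\partial_y^lg,\qquad l\le2,\quad k+l\ge3\text{ odd}.$$
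The term $(k,l)=(1,2)$ lies in $wS^{1/8}$, and all the others lie in $S^{-5/8}$. So the symbol equals $2w^2\beta^2-2w\beta e$ modulo $\mathcal N$.

Now $\operatorname{Op}(\beta^2)\in\operatorname{Op}(\beta)^2+\Psi^{7/8}$ and $\operatorname{Op}(\beta e)\in\operatorname{Op}(e)\operatorname{Op}(\beta)+\Psi^{3/8}$. Thus Lemma 3.1(ii), (6) and (7) yield
$$\|\operatorname{Op}(\beta)z\|^2\le\|\operatorname{Op}(\beta)z\|\,\|\operatorname{Op}(e)v\|+o(1).$$
By (6), $\|\operatorname{Op}(e)v\|\to0$. Therefore $\|\operatorname{Op}(\beta)z\|\to0$.

*Step 2: a priori bounds.* We have $[X,Y]=w_x\partial_y$ and $[X,[X,Y]]=w_{xx}\partial_y$. Since $\sigma/\sigma'^2$ is smooth, we can write
$$y=c_1w+c_2w_x^2 \tag{8}$$
with smooth $c_1,c_2$. So $\partial_y$ and $y\partial_y^2$ are polynomials in $X,Y$ with smooth coefficients, of degree at most $3$ and $4$ respectively. Since $\partial_yz=Yv+w_yv$, estimate (1) gives
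$$|z|_2\le C\lambda^2,\qquad |z|_3\le C\lambda^{7/2},\qquad |yz|_3\le C\lambda^{5/2}.$$
By interpolation, $|z|_{9/4}\le C\lambda^{19/8}\le C\lambda^{5/2}$.

*Step 3: conclusion.* Let $\psi\in C_c^\infty(\mathbb R)$ equal $1$ near $0$. Fix $\Theta\ge1$ and put $\Lambda=\Theta\lambda$. The symbols
$$b_1=(\varrho/\Lambda)^{1/2}\psi(\varrho/\Lambda),\qquad b_2=(\Lambda/\varrho)^2\big(1-\psi(\varrho/\Lambda)\big)$$
are bounded in $S^0$ uniformly in $\Lambda$, and
$$\chi\langle\eta\rangle=\Lambda^{1/2}b_1\beta+\Lambda^{-2}b_2\chi\varrho^2\langle\eta\rangle .$$
As $\Gamma'(t)^{-2}=4|t|$ for $|t|\ge1$, we have $\varrho^2\langle\eta\rangle\in yS^3+S^{9/4}$. The first rule in (7) also holds with $y$ in place of $w$. Therefore
$$\|\operatorname{Op}(\chi\langle\eta\rangle)z\|\le C\Lambda^{1/2}\big(\|\operatorname{Op}(\beta)z\|+|z|_{7/16}\big)+C\Lambda^{-2}\big(|yz|_3+|z|_{9/4}\big).$$
The right side is at most $\lambda^{1/2}\big(\Theta^{1/2}o(1)+C\Theta^{-2}\big)$. Since $\Theta$ is arbitrary, $|\chi z|_1=o(\lambda^{1/2})$, which proves the lemma. ∎

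## 4 Reduction to rectangles and proofs of Theorems 2.1 and 2.2

### 4.1 Construction of a closed transversal

**Lemma 4.1.** *Let $x=\varphi(y)$ be a continuous graph in $\mathcal Z$, in an adapted chart. Along it, the coordinate $\tilde y$ of any other adapted chart is locally strictly monotone.*

*Proof.* On $\mathcal Z$, both $\partial_x$ and $\partial_{\tilde x}$ span the distribution. So $\partial_x\tilde y=0$ and $\partial_y\tilde y\ne0$ there. Any $x$ between $\varphi(y_1)$ and $\varphi(y_2)$ equals $\varphi(y)$ for some $y$ between $y_1$ and $y_2$. For such $x$ we thus have $\partial_x\tilde y(x,y_1)=O(|y_2-y_1|)$. Integrating in $x$ gives
$$\tilde y(\varphi(y_2),y_1)-\tilde y(\varphi(y_1),y_1)=o(|y_2-y_1|).$$
Hence $y\mapsto\tilde y(\varphi(y),y)$ is differentiable, with continuous nonzero derivative $\partial_y\tilde y$. ∎

**Lemma 4.2.** *Let $F\subset\mathcal Z$ be closed and nonempty. Assume that $F$ misses the interior of a rectangle whenever it misses both vertical sides and one horizontal side. Then $F$ contains a closed transversal.*

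*Proof.* Call a rectangle a *box* if its vertical sides miss $\mathcal Z$. Every point of $\mathcal Z$ is interior to arbitrarily small boxes. In a box $I\times J$, the sections $F_y=\{x\in I:(x,y)\in F\}$ are finite.

If $F$ meets the interior of the box, then no section is empty. Otherwise the assumption would apply to a sub-rectangle with a side at that level. Using this fact in small boxes, we see that $y\mapsto F_y$ is lower semicontinuous on $\mathring J$. It is upper semicontinuous because $F$ is closed. So $y\mapsto\max F_y$ is continuous on $\mathring J$. Choosing a box in which a given point of $F$ is alone at its level, we obtain a continuous graph in $F$ through that point.

In any box, such a graph can be continued up to the top and down to the bottom. Indeed, its cluster set at an end of its interval of definition is a connected subset of a finite section. It is thus a single point, and if this point is interior we may continue from it.

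Cover $F$ by the interiors of finitely many boxes, and let $\Sigma$ be the finite set of points of $F$ on their horizontal sides. Assign to each $p\in\Sigma$ one of these boxes, $R_p$, containing $p$ in its interior. Follow a graph until it reaches a horizontal side at some $p\in\Sigma$. By Lemma 4.1, it arrives either upward or downward in the chart of $R_p$. Continue in that direction to a horizontal side of $R_p$, and repeat.

Some pair (point, direction) must occur twice. The curve between these two occurrences is a closed transversal. ∎

### 4.2 Proof of Theorem 2.1

Suppose that the theorem fails, and let $K_n$ be a compact exhaustion of $\Omega$. Then there are $\lambda_n\ge1$ and normalized $u_n$ with
$$\|(P-\lambda_n)u_n\|+\|u_n\|_{K_n}\le n^{-1}\lambda_n^{-n}.$$
If $\lambda_n$ had a bounded subsequence, compactness of the resolvent would give a nonzero $L^2$ function supported in $\mathcal Z$. So $\lambda_n\to\infty$. Projecting on $E_{2\lambda_n}$ changes $u_n$ by at most $\lambda_n^{-1}\|(P-\lambda_n)u_n\|$, so we may assume that $u_n\in E_{2\lambda_n}$. We drop the index $n$.

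Let $F$ be the set of points having no neighborhood on which $u=O(\lambda^{-\infty})$ in $L^2$. It is closed and contained in $\mathcal Z\setminus\Omega$. It is nonempty, since $\|u\|=1$. By (1) and interpolation, all derivatives of $u$ are locally $O(\lambda^{-\infty})$ outside $F$.

Suppose that $F$ misses the vertical sides and one horizontal side of a rectangle. For a suitable $U$, we then have $\mathcal E_j=O(\lambda^{-j})$ for every $j$. By Lemma 3.1(iii) and interpolation, $wu=O(\lambda^{-\infty})$ locally uniformly in the interior.

Near an interior point, some $\partial_x^kw$ does not vanish. So $\max|w|\ge cr^k$ on every nearby horizontal segment of length $r$. This gives, locally,
$$|u|\le Cr^{-k}\sup|wu|+r\sup|\partial_xu|.$$
Taking for $r$ an arbitrary negative power of $\lambda$, we find that $F$ misses the interior. By Lemma 4.2, $\mathcal Z\setminus\Omega$ contains a closed transversal, which is a contradiction. ∎

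### 4.3 Proof of Theorem 2.2

If the theorem fails, we obtain in the same way $\lambda\to+\infty$ and normalized $u\in E_{2\lambda}$ such that $f=(P-\lambda)u\to0$ and $\|u\|_U=o(\lambda^{-1/4})$ for every $U\Subset\mathcal M\setminus\mathcal Z$. Caccioppoli's inequality gives $\|u\|_{H^1(U)}=o(\lambda^{1/4})$. So $\mathcal E_1\to0$ at each tangency point, and Lemma 3.2 applies.

Along a subsequence, $|u|^2\mu$ converges to a probability measure $\nu$ on $\mathcal Z$. In each of finitely many charts given by A2, let $\nu_X$ and $\nu_Y$ be weak limits of $\lambda^{-1}|Xu|^2$ and $\lambda^{-1}|Yu|^2$. Multiplying the equation by $\bar u$ times a test function shows that $\nu=\nu_X+\nu_Y$.

In a box, let $A=\alpha(x,y)\partial_x+b(y)\partial_y$ be a real field, with compact support in $y\in\mathring J$. Assume that $Aw=cw$ with $c$ smooth, and that $\|Au\|=O(\lambda)$. Then
$$[X,A]=\alpha_xX,\qquad [Y,A]=w\alpha_yX+(b'-c)Y.$$
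Cut $A$ off in $x$, away from $\mathcal Z$, and pair the equation with $(A+\frac12\operatorname{div}A)u$. This operator is skew-adjoint, so
$$\operatorname{Re}\langle Xu,[X,A]u\rangle+\operatorname{Re}\langle Yu,[Y,A]u\rangle=o(\lambda).$$
The measures are carried by $\{w=0\}$. Hence the cutoff and the mixed term do not contribute in the limit, and
$$\int\alpha_x\,d\nu_X+\int(b'-c)\,d\nu_Y=0. \tag{9}$$

*At a tangency point*, take $A=2\theta(y)\big(\frac{\sigma}{\sigma'}\partial_x+y\partial_y\big)$, with $\theta\ge0$ supported near $0$ and $\theta(0)=1$. Then $A(y-\sigma)=2\theta(y-\sigma)$, and $\|Au\|=O(\lambda)$ by (8) and (1). Near the origin, $\nu_Y=0$ by Lemma 3.2, and $\alpha_x=\theta(1+O(x))$. So (9) gives $\nu_X=0$ there as well. Thus $\nu$ vanishes near every tangency point.

*At a Grushin point*, $\partial_y=w_x^{-1}[X,Y]$ in a thin box, so the bound on $Au$ always holds. The choice $A=\theta(y)x\partial_x$ in (9) gives $\nu_X=\nu_Y$. The choice $A=\theta(y)\partial_y$ then gives $\int(\theta'-\theta\phi_y)\,d\nu=0$ for every $\theta$. So $\nu$ is locally a constant multiple of $e^{-\phi(0,y)}dy$.

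It follows that $\operatorname{supp}\nu$ is open and closed in $\mathcal Z$, and contains no tangency point. By A2 it is empty, which is a contradiction. ∎

## 5 Propagation of smallness and proofs of the main results

### 5.1 An interpolation inequality

Under A1-an, call a point of $\mathcal Z$ *ordinary* if, near it, $\mathcal Z$ is an analytic curve nowhere tangent to the distribution. All but finitely many points of $\mathcal Z$ are ordinary. Indeed, $\mathcal Z$ is a compact analytic set of dimension at most one, and it contains no horizontal arc.

**Lemma 5.1.** *Assume A1-smooth or A1-an, and let $K\subset\mathcal M\setminus\mathcal Z$ be compact. There exist $C>0$ and $\vartheta\in(0,1)$ such that*
$$\|P^jv\|_K\le C(2j+1)!\,\|v\|_\omega^\vartheta\,\|e^{4\sqrt P}v\|^{1-\vartheta},\qquad j\ge0,\ v\in D(e^{4\sqrt P}).$$

*Proof.* Normalize $\|e^{4\sqrt P}v\|=1$ and put $\varepsilon=\|v\|_\omega$. A quantity is called *small* if it is $O(\varepsilon^\vartheta)$ for some $\vartheta>0$, uniformly in $v$. The function
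$$W(\tau)=\sum_{j\ge0}\frac{\tau^{2j+1}}{(2j+1)!}P^jv$$
is holomorphic in $\tau$, and each of its derivatives is uniformly bounded on $\{|\tau|\le3\}\times\mathcal M$. It solves $(\partial_\tau^2+\Delta)W=0$, with $W(0)=0$ and $\partial_\tau W(0)=v$.

Say that $p\notin\mathcal Z$ is *reached* if $W$ is small in $L^2$ near $(\tau_0,p)$ for some $\tau_0\in(-2,2)$. Interpolation and the two-constants theorem in $\tau$ then show that $W$ and its derivatives are small on $\{|\tau|\le2\}\times O$, for a neighborhood $O$ of $p$. By Cauchy's estimates, it suffices to prove that every regular point is reached.

The equation is elliptic off $\mathcal Z$. The local interpolation inequalities of [12] state that, for a bounded solution of such an equation, Hölder smallness passes from Cauchy data to a neighboring ball, and from a ball to any relatively compact ball in the same connected domain. So the points of $\omega\setminus\mathcal Z$ are reached, and the reached set is a union of components of $\mathcal M\setminus\mathcal Z$. This settles the case A1-smooth.

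Assume A1-an. The complement of a finite set in $\mathcal M$ is connected, so it suffices to cross $\mathcal Z$ at an ordinary point. Take analytic coordinates with $\mathcal Z=\{x=0\}$, and suppose that the side $x<0$ is reached. Put $\zeta=(\tau,y)$ and $B=[-b,b]^2$, with $b$ small. For $N\ge1$ and $\zeta_0=(\tau_0,y_0)\in\frac12B$, set
$$k_N(t)=\frac{\sin Nt}{\pi t}e^{-Nt^2},\qquad \mathbf k(\zeta)=k_N(\tau-\tau_0)k_N(y-y_0).$$
For a small fixed $r$, we have $\mathbf k=O(e^{CN})$ on the complex $r$-neighborhood of $B$, and $\mathbf k=O(e^{-cN})$ on that of $\partial B$.

The planes $x=x_0$ are noncharacteristic. We solve $(\partial_\tau^2+\Delta)\psi=0$, with $\psi=0$ and conormal derivative $\mathbf k\,d\zeta$ on $x=x_0$. The linear Cauchy–Kovalevskaya theorem provides $d>0$, independent of the data, such that for $|x_0|\le d$ the solution exists on $[-d,d]\times B$. Moreover, $|\psi|+|d\psi|$ at $(x,\zeta)$ is at most $C\sup|\mathbf k|$, the supremum being over the complex $r$-ball about $\zeta$. Green's formula on $[-d,x_0]\times B$ now gives
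$$\Big|\int_B\mathbf k(\zeta)W(x_0,\zeta)\,d\zeta\Big|\le Ce^{CN}\varepsilon^\vartheta+Ce^{-cN}. \tag{10}$$

If $\varphi$ is holomorphic and bounded near $[-b,b]$, and $|t_0|\le b/2$, then
$$\int_{-b}^bk_N(t-t_0)\varphi(t)\,dt=\varphi(t_0)+O(e^{-cN}). \tag{11}$$
To see this, split the sine into exponentials and move the two contours slightly up and down.

For $d/2\le x_0\le d$, analytic elliptic regularity extends $W(x_0,\cdot)$ holomorphically to a fixed neighborhood of $B$, with a uniform bound. By (11), the integral in (10) is $W(x_0,\zeta_0)+O(e^{-cN})$. Taking for $N$ a small multiple of $\log(1/\varepsilon)$ shows that the side $x>0$ is reached. ∎

### 5.2 Proof of Theorem 1.2

Write $\kappa=\kappa(\omega)$. The projection $v$ of $u$ on $E_{2\lambda}$ satisfies $\|u-v\|\le\|(P-\lambda)u\|$. So it suffices to prove (3) for $v\in E_{2\lambda}$. For bounded $\lambda$ this is immediate, since Lemma 5.1 shows that $\|\cdot\|_\omega$ is a norm on the finite-dimensional space $E_{2\lambda}$.

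Put $f=(P-\lambda)v$. Let $\Omega$ be the open set of points having a neighborhood $O$ such that, for every $j$,
$$\|v\|_O\le Ce^{C\lambda^{\kappa/2}}\|v\|_\omega^\vartheta\|v\|^{1-\vartheta}+C_j\|f\|+C_j\lambda^{-j}\|v\|, \tag{12}$$
with constants independent of $\lambda$ and $v$. If $\Omega$ contains $\mathcal M\setminus\mathcal Z$ and meets every closed transversal, then Theorem 2.1 and Young's inequality give (3) for large $\lambda$.

Clearly $\omega\subset\Omega$, and $\mathcal M\setminus\mathcal Z\subset\Omega$ by Lemma 5.1. This finishes the proof when $\kappa=1$.

Now assume A1-an and $\kappa\ge2$. The points of step at most $\kappa$ form an open set. So each closed transversal disjoint from $\omega$ contains an ordinary point $p$ of step at most $\kappa$. It remains to show that $p\in\Omega$. Put $N=\Theta\lambda^{\kappa/2}$, with $\Theta$ a large constant.

*High frequencies.* Let $G$ be a self-adjoint semiclassical pseudodifferential operator of order zero and type $(1,0)$, with parameter $1/N$, supported near $p$. Assume that its symbol is supported in frequencies larger than $N/8$. For $\Theta$ large, (2) gives
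$$\langle(P-\lambda)Gv,Gv\rangle\ge\lambda\|Gv\|^2-O(\lambda^{-\infty})\|v\|^2 .$$
The left side equals $\operatorname{Re}\langle Gf,Gv\rangle-\frac12\langle[G,[G,P]]v,v\rangle$. The double commutator is uniformly bounded, and its microsupport lies in that of $G$. Hence
$$\|Gv\|\le C\|f\|+C\lambda^{-1/2}\|\tilde Gv\|+O(\lambda^{-\infty})\|v\|,$$
where $\tilde G$ is an operator of the same kind with slightly larger microsupport. Iterating, we obtain for any cutoff $\chi$ supported near $p$
$$\|\mathbf 1_{|D_y|\ge N/2}\,\chi v\|\le C_j\|f\|+C_j\lambda^{-j}\|v\|. \tag{13}$$

*Low frequencies.* Estimate (10) also holds for $\partial_\tau W$. Take $\tau_0=0$ and use (11) in the variable $\tau$. Since $\|e^{4\sqrt P}v\|\le e^{6\sqrt\lambda}\|v\|$ and $N\ge\lambda$, we get
$$\Big|\int_{-b}^bk_N(y-y_0)v(x_0,y)\,dy\Big|\le Ce^{CN}\|v\|_\omega^\vartheta\|v\|^{1-\vartheta}+Ce^{-cN}\|v\|$$
on $O=\{|x_0|<d,\ |y_0|<b/2\}$.

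Take $b,d$ so small that we may choose $\chi=1$ on $[-d,d]\times[-b,b]$. The integral differs from $k_N*_y(\chi v)$ by $O(e^{-cN})\|v\|$ in $L^2(O)$. The Fourier transform of $k_N$ is the convolution of $\mathbf 1_{[-N,N]}$ with a Gaussian of variance $2N$. It lies in $[0,1]$, and equals $1+O(e^{-cN})$ on $[-N/2,N/2]$. Together with (13), this proves (12). ∎

### 5.3 Proof of Theorem 1.3

Let $K$ be given by Theorem 2.2. For smooth $u$ and $\chi\in C_c^\infty(-T_1,T_1)$, set $v(t)=\chi(t)e^{itP}u$. Then $(D_t-P)v=-i\chi'e^{itP}u$. Apply Theorem 2.2 to the Fourier transform of $v$ in time. Plancherel's formula gives
$$\|\chi\|_{L^2}\|u\|\le C\|\chi'\|_{L^2}\|u\|+C\|v\|_{H^{1/4}(\mathbb R;L^2(K))}.$$
For $T_1$ large, we can choose $\chi$ so that the first term on the right is absorbed. Hence
$$\|u\|\le C\sup_{|t|\le T_1}\big(\|e^{itP}u\|_K+\|Pe^{itP}u\|_K\big). \tag{14}$$

*Proof of (i).* Let $\|u\|=1$, and let $\varepsilon_0=\|e^{-tP}u\|_{L^2((0,T)\times\omega)}$. The function $\Phi(z)=(e^{-zP}u)|_K$ is holomorphic on $\{\operatorname{Re}z>0\}$, with values in the unit ball of $L^2(K)$. Lemma 5.1 gives $\|\Phi(t)\|\le C\|e^{-tP}u\|_\omega^\vartheta$ for $T/2\le t\le T$. So $\Phi$ is $O(\varepsilon_0^\vartheta)$ in $L^2(T/2,T)$.

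By the two-constants theorem and Cauchy's estimates, $\Phi$ and $\Phi'$ are $O(\varepsilon_0^{\vartheta'})$ on $T+i[-T_1,T_1]$, for some $\vartheta'>0$. Applying (14) to $e^{-TP}u$ proves (5).

By Young's inequality, (5) implies
$$\|e^{-TP}u\|\le\varepsilon\|u\|+C\varepsilon^{-(1-\vartheta)/\vartheta}\|e^{-tP}u\|_{L^2((0,T)\times\omega)}.$$
The control is obtained by applying the Hahn–Banach theorem to $u\mapsto\langle e^{-TP}u,\mathsf f_0\rangle$.

*Proof of (ii).* Let $u\in E_\Lambda$ with $\|u\|=1$. In (14), replace $e^{itP}$ by its Taylor polynomial of degree $n-1$, where $n=\lceil C_1\Lambda\rceil$. The error is at most $C(1+\Lambda)(T_1\Lambda)^n/n!$, which is less than $1/2$ for $C_1$ large. Lemma 5.1 bounds the other terms, and gives
$$1\le e^{Cn\log n}\|u\|_\omega^\vartheta+\tfrac12 .$$
This is the spectral inequality.

For $s>1$, the spectral subspace $\{P^s\le\Lambda\}$ is therefore observed from $\omega$ at cost $Ce^{C\Lambda^b}$, for any $b\in(1/s,1)$. Such an inequality with $b<1$ implies null-controllability in every time, by the Lebeau–Robbiano theorem in the abstract form of [14]. ∎

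## 6 Applications, comments, and open problems

**Bending the singular curve.** Take a closed surface satisfying the separation assumptions of [16] along all of $\mathcal Z$, and let $\omega$ be at positive distance from $\mathcal Z$. Cutting off the modes of [16, Sections 3.2 and 4.1] gives normalized $u_n$ that vanish on $\omega$ and satisfy
$$\|(P-\lambda_n)u_n\|\le C\exp\big(-c\lambda_n^{(\gamma+1)/2}\big),\qquad\lambda_n\to\infty .$$
So no exponent smaller than $\kappa(\omega)/2=(\gamma+1)/2$ is possible in (3). For $\gamma\ge2$, these functions also disprove (5) for every $T$.

Now replace $q(x)$ by $q(x\circ\Xi)$, where $\Xi$ is a diffeomorphism supported in an arbitrarily small disc. Choose $\Xi$ so that $y$ has exactly two critical points on the new singular curve, both nondegenerate. The maximal step rises to $2\gamma+1$, but there is no longer a closed transversal. So (3) holds with cost $e^{C\sqrt\lambda}$, for every smooth measure and every $\omega$ satisfying A1-smooth.

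**An explicit family.** On the torus, take $X=\partial_x$, $Y=\sin^\gamma(y-\cos x)\partial_y$ and the Lebesgue measure, with $\gamma\in\mathbb N^*$. The cost given by [11] is $\exp(C\lambda^{\gamma+1/2})$. Theorem 1.2 gives $\exp(C\sqrt\lambda)$, for every $\gamma$ and every nonempty open set. For $\gamma=1$, Theorem 1.3 applies as well.

**Tangency points forced by topology.** Consider a generic pair of vector fields on an oriented surface, with $\mathcal Z$ connected. If the two sides of $\mathcal Z$ have different genus, the Euler characteristic formula of [1] forces a tangency point. Then A2 holds automatically.

**A minimal time that eigenfunctions do not detect.** Under the assumptions of Theorem 1.3, estimate (3) shows that eigenfunctions satisfy the heat observability inequality in every time $T$, with cost $Ce^{C/T}$. Suppose, however, that $Y=x\partial_y$ and $\mu=dxdy$ near one point of $\mathcal Z\setminus\overline\omega$. The cutoff argument of [16, Section 5.1] involves only a small rectangle around that point. Together with [16, Theorem 2.1], it shows that the heat equation is not null-controllable in small time. Thus Theorem 1.3(ii) does not extend to $s=1$.

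**Open problems.** We do not know whether, under A2, the heat equation can be null-controllable in large time from a set at positive distance from $\mathcal Z$. We also do not know whether A1-smooth can be removed for smooth coefficients. Finally, we have not determined whether $\kappa(\omega)$ is optimal when the step varies along a closed transversal.
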